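# The Last Iterate of Noisy SIGNSGD Remembers What DP-SGD Forgets

Claude

*Autonomous unpublished manuscript*

## Abstract

A private learner can gain privacy by withholding the magnitudes of its noisy gradients, as Noisy SIGNSGD does, or by withholding every model except the last. We ask whether the two gains can be combined. Let $\mu$ be the per-round privacy parameter and $\lambda$ the per-round contraction rate of a smooth, strongly convex loss. For uncompressed Gaussian updates, the squared privacy parameter of the final model never exceeds $2\mu^2/\lambda$. We show that for Noisy SIGNSGD in high dimension $d$, the worst-case $\epsilon$ after $T$ rounds is of order $\min\{\mu^2T,\lambda d\}$, up to one logarithmic factor. Until the second term takes over, the final model leaks as much as the entire transcript, with the same leading constant. This holds for Gaussian and logistic noise and for condition numbers arbitrarily close to one. The cause is that the iterates lie on a lattice, on which a strongly convex loss can act like a double well. Finally, we show that multiplying each sign by an independent uniform magnitude restores an $O(\mu^2/\lambda)$ bound, with no additional communication.

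## 1. Introduction

Differentially private training perturbs every gradient, and the privacy cost accumulates over the rounds. Sharper accounting is therefore valuable, since it permits longer training at the same noise level.

Two sources of such savings are known. The first is compression. Noisy SIGNSGD (Bernstein et al., 2018; Chen et al., 2020) transmits one sign per coordinate, and Jin & Dai (2025) show that for dense gradients this improves the Gaussian privacy parameter by a factor of $\sqrt{\pi/2}$. With that gain counted, they find the algorithm comparable to DP-SGD (Abadi et al., 2016). The second source is iteration. If the loss is smooth and strongly convex and only the final model is published, the privacy cost of noisy gradient descent stops growing (Chourasia et al., 2021; Altschuler & Talwar, 2022; Bok et al., 2024).

The comparison of Jin & Dai (2025) concerns an adversary who sees every round. Is Noisy SIGNSGD still as private as DP-SGD when the adversary sees only the final model?

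One would expect so. When each gradient coordinate is small relative to the noise, a noisy sign has almost the same mean and variance as a rescaled Gaussian update. We show that the answer is nevertheless no, and that a small change to the server makes it yes. Our contributions are as follows.

- We prove a last-iterate guarantee for Noisy SIGNSGD that grows only polylogarithmically in $T$. Besides the Gaussian term $\mu^2/\lambda$, it contains a term $\lambda d$.
- We show that the term $\lambda d$ is necessary. On a nearly quadratic, strongly convex loss in high dimension, thresholding the sum of the final weights attains the composition bound.
- We show that random step magnitudes remove the term $\lambda d$. They leave the compressor and the expected update unchanged, and increase the noise term of the convergence bound by a factor of $4/3$.

## 2. Related Work

**Privacy of Sign-based Compression:** Jang et al. (2024) propose logistic noise for sign-based training, and Hu et al. (2024) study per-instance guarantees for noisy signs. Jin & Dai (2025) analyze both noise distributions in $f$-DP. These works account for several rounds by composition. To our knowledge, no better bound has been published for the last iterate.

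**Amplification by Iteration:** This phenomenon was discovered by Feldman et al. (2018). The work closest to our upper bounds is Bok et al. (2024), who determine the exact guarantee for Gaussian updates on strongly convex losses. Like them, we steer an auxiliary process from one run to the other, an idea that goes back to the coupling of Arnaudon et al. (2006). Their argument translates the noise by small vectors, which is impossible for signs, so we steer the sign probabilities instead. Amplification is known to fail for non-convex losses that store the history in the weights (Annamalai, 2024; Steinke et al., 2024). Our lower bound uses a loss on which Gaussian updates enjoy full amplification.

**Discrete Approximations of Diffusions:** Compagnoni et al. (2026) model private SIGNSGD by a stochastic differential equation, and Duffield et al. (2025) prove weak convergence of lattice walks to such equations. Our results show that last-iterate privacy does not transfer along these approximations uniformly in the dimension. Three of our ingredients have precedents. Oscillations at the scale of one step appear in sampling lower bounds (Lee et al., 2021). Non-convex Lipschitz functions on the discrete cube can violate dimension-free concentration (Ledoux & Talagrand, 1991). A biased sign times a random magnitude is the Barker proposal of Livingstone & Zanella (2022).

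## 3. Problem Setup and Preliminaries

### 3.1. Problem Setup

A dataset $S$ defines a loss $F_S:\mathbb R^d\to\mathbb R$. We consider one worker with full-batch gradients, for which the two aggregation schemes of Jin & Dai (2025) coincide. The adversary sees only $w_T$.

---

**Algorithm 1** Noisy SIGNSGD with hidden iterates

Set $w_0=0$. For $t=0,\dots,T-1$:

1. The worker sends $Z_t=-\mathrm{sign}(\nabla F_S(w_t)+n_t)$.
2. The server sets $w_{t+1}=w_t+\eta\,U_t\odot Z_t$. In the *plain* version, $U_t=\mathbf 1$. In the *random-magnitude* version, $U_t$ has fresh independent coordinates, uniform on $[0,2]$.

Release $w_T$.

---

The constant step size matters. If the step sizes were linearly independent over the rationals, the plain $w_T$ would determine every sign.

The noise coordinates are independent. They are either $\mathcal N(0,\sigma^2)$, in which case we put $s=\sigma\sqrt{\pi/2}$, or logistic with scale $s/2$. Then $\mathbb E[\mathrm{sign}(g+n)]=\psi(g/s)$, where $\psi(y)$ is $2\Phi(y\sqrt{\pi/2})-1$ or $\tanh y$, respectively. In both cases,

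$$\psi\text{ is odd},\qquad 0<\psi'\le1,\qquad \psi'(y)\ge1-y^2. \tag{1}$$

Unmarked norms are Euclidean.

**Assumption 1.** (Curvature). Each $F_S$ is $m$-strongly convex and $\kappa m$-smooth.

**Assumption 2.** (Sensitivity). For neighboring $S,S'$ and all $w$, $\|\nabla F_S(w)-\nabla F_{S'}(w)\|\le\Delta$.

**Assumption 3.** (Gradient bound). For some $\bar m\in[m,\kappa m]$ and all $w$, $\|\nabla F_S(w)-\bar mw\|_\infty\le\nu s$.

Assumption 3 is the coordinate-wise bound of Jin & Dai (2025), imposed after a ridge term is removed. We write

$$\mu=\Delta/s,\qquad\lambda=\eta m/s,\qquad\ell=\log(100\,dT/\delta).$$

For Gaussian noise, $\mu=\sqrt{2/\pi}\,\Delta/\sigma$ is their amplified per-round parameter.

Fix $\kappa>1$ and an accuracy $\gamma\in(0,1)$. Throughout, $a$ is a sufficiently small constant and $A$ a sufficiently large one, both depending only on $(\kappa,\gamma)$. All theorems assume

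$$0<\delta\le1/4,\qquad0<\mu\le1,\qquad\sqrt{\lambda\ell}\le\nu\le a. \tag{2}$$

Thus the step is small and the signs do not saturate. Both $d$ and $T$ may be exponentially large in $1/\lambda$.

### 3.2. Differential Privacy

Let $w_T,w'_T$ be the outputs on neighboring datasets. The algorithm is $(\epsilon,\delta)$-DP if $P(w_T\in O)\le e^\epsilon P(w_T'\in O)+\delta$ for all neighbors and all measurable $O$. Let $\epsilon_{\rm plain}$ and $\epsilon_{\rm rand}$ be the smallest $\epsilon$ valid for all losses satisfying Assumptions 1–3, for the two versions of Algorithm 1.

The tradeoff function $\mathcal T(P,Q)(\alpha)$ is the least type II error of a level-$\alpha$ test of $P$ against $Q$. A mechanism is $\mu$-GDP if its tradeoff functions are at least $G_\mu(\alpha)=\Phi(\Phi^{-1}(1-\alpha)-\mu)$ (Dong et al., 2022). We state upper bounds through

$$\epsilon(\rho)=\rho/2+\sqrt{2\rho\log(2/\delta)},$$

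the usual tail bound on the privacy loss of a $\sqrt\rho$-GDP Gaussian mechanism.

Our benchmark is the Gaussian iteration with matching drift and variance,

$$w_{t+1}=w_t-(\eta/s)\big(\nabla F_S(w_t)+\mathcal N(0,s^2I)\big). \tag{3}$$

Its transcript is $\mu\sqrt T$-GDP. Under Assumptions 1–2 with $\lambda\le2/(1+\kappa)$, its last iterate is $\mu\sqrt{2/\lambda}$-GDP for all $d$ and $T$ (Bok et al., 2024).

## 4. Last-Iterate Privacy of Noisy SIGNSGD

We sketch the arguments here. Complete proofs are in Appendix A.

### 4.1. A Guarantee Beyond Composition

**Theorem 1.** *We have $\epsilon_{\rm plain}\le\epsilon(\rho)$ with*

$$\rho=\min\Big\{(1+\gamma)\mu^2T,\ \ A\ell\Big(\frac{\mu^2}{\lambda}+\lambda d+\lambda\ell^2\Big)\Big\}.$$

*Sketch of Proof.* The first term is composition. For the second, drive both runs with the same randomness. They stay within $O(\mu/\lambda+\sqrt d+\ell)$ of each other, in units of $\eta$. During the last $\ell/\lambda$ rounds, bias the signs of one run toward the other until they meet, and bound the likelihood ratio of this bias. □

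The term $\sqrt d$ arises because two signs whose means differ by $x$ have squared distance of order $|x|$ in expectation. For Gaussians the corresponding quantity is $x^2$. The next result shows that the resulting loss of privacy is real.

### 4.2. Failure of Amplification in High Dimension

**Theorem 2.** *Suppose $d\ge A(\mu^2/\lambda^2+\ell/\lambda)$. There is a function $F_0$ such that the losses*

$$F_x(w)=F_0(w)-sx\langle\mathbf 1,w\rangle/\sqrt d,\qquad|x|\le\mu,$$

*satisfy Assumptions 1–3, where $x,x'$ are neighbors if $|x-x'|\le\mu$. The laws $P_x$ of the plain last iterate satisfy the following.*

*(a) If $d\ge AT$, then for all $\alpha\in[\gamma,1]$,*

$$\mathcal T(P_0,P_\mu)(\alpha)\le G_{\mu\sqrt T}(\alpha)+\gamma.$$

*(b) If $d\ge A\ell^2/\mu^2$, then $(\epsilon,\delta)$-DP on this family requires*

$$\epsilon\ge\min\Big\{(1-\gamma)\frac{\mu^2T}{2},\ \frac{\lambda d}{A}\Big\}-A\ell.$$

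*In both cases the distinguishing test thresholds $\langle\mathbf 1,w_T\rangle$.*

*Sketch of Proof.* Take $\eta=1$ and let $u=\langle\mathbf 1,w\rangle/\sqrt d$. In $\mathbb R^d$, changing $u$ by one requires a move of length one. In $\mathbb Z^d$ it requires length at least $d^{1/4}$, because $\|z\|^2\ge\|z\|_1$ for integer vectors. Convexity therefore says little about how the gradient at lattice points depends on $u$.

We use this freedom to cancel the restoring force on $u$ over an interval of length $\Theta(\sqrt d)$, where $u$ adds up the evidence about $x$ without forgetting. Next to this interval we place a well of depth $\Theta(\lambda d)$, which stores the outcome. □

The data enter $F_x$ only through a linear term, and $F_0$ does not depend on $T$, $\mu$ or $\delta$.

**Corollary 1.** *For a sufficiently large constant $A'=A'(\kappa,\gamma)$, if $d\ge A'(\mu^2/\lambda^2+\ell^2/\mu^2)$ and $\mu^2T\ge A'\ell$, then*

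$$\frac1{A'}\min\{\mu^2T,\lambda d\}\ \le\ \epsilon_{\rm plain}\ \le\ A'\min\{\mu^2T,\ell\lambda d\}.$$

*Proof.* The hypothesis gives $\lambda d\ge\max\{\mu^2/\lambda,\ \lambda\ell^2,\ 2A'\ell\}$. Apply Theorem 2(b), and Theorem 1 with $\epsilon(\rho)\le\rho+\ell$. □

**Remark 1.** The term $\lambda d$ exceeds $\mu^2/\lambda$ exactly when $\eta\sqrt d>\Delta/m$. That is, one update is longer than the largest possible distance between the minimizers of neighboring losses.

**Remark 2.** The separation appears at ordinary privacy levels. Fix $\delta$, take $\lambda=\mu=T^{-1/2}$ and $d=\lceil T\log T\rceil$, and let $T\to\infty$. On the losses of Theorem 2, the Gaussian iteration (3) is $\sqrt2\,T^{-1/4}$-GDP. Noisy SIGNSGD is asymptotically no better than $1$-GDP, which is what the accounting of Jin & Dai (2025) assigns to the whole transcript.

## 5. Privacy and Convergence with Random Magnitudes

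The magnitudes $U_t$ carry no information about the data and do not change the expected update. They do, however, move the iterates off the lattice.

**Theorem 3.** *We have $\epsilon_{\rm rand}\le\epsilon(\rho)$ with*

$$\rho=\min\{(1+\gamma)\mu^2T,\ A\mu^2/\lambda\}.$$

*Sketch of Proof.* The quantile function of one step is now Lipschitz in the mean of the sign. The two runs therefore stay within $O(\mu/\lambda)$ of each other. A bias of norm at most $\mu/4$, applied for $O(1/\lambda)$ rounds, makes the gap exponentially small. The density of the last step hides what remains. □

This matches the Gaussian benchmark up to a constant factor. It also shows that Theorem 2 is caused by the lattice and not by the nonlinearity of $\psi$, which both versions share.

**Theorem 4 (Convergence).** *For either version there is an event $E$ of probability at least $1-\delta$ such that*

$$\mathbb E\big[(F_S(w_T)-\min F_S)\mathbb 1_E\big]\le(1-\lambda)^T(F_S(0)-\min F_S)+\tfrac12\kappa\eta sd\;\mathbb E[U^2],$$

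*where $\mathbb E[U^2]$ is $1$ for the plain version and $4/3$ with random magnitudes.*

## 6. Conclusion

Noisy SIGNSGD and its Gaussian counterpart behave alike in each round, but their final models can have very different privacy. In the range of Corollary 1 we determined the worst-case loss up to a logarithmic factor, and we showed that random magnitudes recover the Gaussian order.

The lower bound is a worst-case statement with unoptimized constants, and its loss is aligned with the step size and the initial point. We have not determined whether a continuous random initialization alone restores amplification. Subsampling and multiple workers are also left open.

## References

- Abadi, M., et al. Deep learning with differential privacy. CCS, 2016.
- Altschuler, J. and Talwar, K. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS, 2022.
- Annamalai, M. S. M. S. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec, 2024.
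- Arnaudon, M., Thalmaier, A., and Wang, F.-Y. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. Bull. Sci. Math., 2006.
- Azagra, D., Le Gruyer, E., and Mudarra, C. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces. J. Funct. Anal., 2018.
- Bernstein, J., et al. signSGD: Compressed optimisation for non-convex problems. ICML, 2018.
- Bok, J., Su, W., and Altschuler, J. Shifted interpolation for differential privacy. arXiv:2403.00278, 2024.
- Chen, X., et al. Distributed training with heterogeneous data: Bridging median- and mean-based algorithms. NeurIPS, 2020.
- Chourasia, R., Ye, J., and Shokri, R. Differential privacy dynamics of Langevin diffusion and noisy gradient descent. NeurIPS, 2021.
- Compagnoni, E. M., et al. Adaptive methods are preferable in high privacy settings: An SDE perspective. arXiv:2603.03226, 2026.
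- Dong, J., Roth, A., and Su, W. Gaussian differential privacy. JRSS B, 2022.
- Duffield, S., et al. Lattice random walk discretisations of stochastic differential equations. arXiv:2508.20883, 2025.
- Feldman, V., Mironov, I., Talwar, K., and Thakurta, A. Privacy amplification by iteration. FOCS, 2018.
- Hall, P. and Heyde, C. *Martingale Limit Theory and Its Application*. 1980.
- Hu, S., et al. Privacy amplification for the Gaussian mechanism via bounded support. arXiv:2403.05598, 2024.
- Jang, J., et al. Rethinking DP-SGD in discrete domain: Exploring logistic distribution in the realm of signSGD. ICML, 2024.
- Jin, R. and Dai, H. Noisy SIGNSGD is more differentially private than you (might) think. ICML, 2025.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. 1991.
- Lee, Y. T., Shen, R., and Tian, K. Lower bounds on Metropolized sampling methods for well-conditioned distributions. arXiv:2106.05480, 2021.
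- Livingstone, S. and Zanella, G. The Barker proposal: Combining robustness and efficiency in gradient-based MCMC. JRSS B, 2022.
- Steinke, T., et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. arXiv:2410.06186, 2024.

## A. Proofs

Measure $w$ in units of $\eta$ and put $f(w)=F_S(\eta w)/(\eta s)$. Then $f$ is $\lambda$-strongly convex and $\kappa\lambda$-smooth, the gradient sensitivity is $\mu$, and $\|\nabla f(w)-\bar\lambda w\|_\infty\le\nu$ for some $\bar\lambda\in[\lambda,\kappa\lambda]$. The increment is $\xi_t=U_t\odot Z_t$. Given the past, the signs are independent with mean vector

$$b(w_t)=-\psi(\nabla f(w_t)).$$

We write $b'$ and $w'_t$ for the mean and the run on the neighboring dataset. We take $a\le1/(160\kappa^2)$. Note that $dTe^{-\ell}=\delta/100$.

### A.1. Proof of Theorem 1

We first prove three lemmas that apply to both versions of the algorithm.

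**Lemma 1.** *Suppose $\sqrt\lambda\le\omega\le1/10$ and $\|\nabla f(w)-\bar\lambda w\|_\infty\le\omega$ for all $w$. Let $K=e^{12\omega^2/\lambda}$. For every $t$ and $I\subseteq\{1,\dots,d\}$,*

$$\mathbb E\prod_{i\in I}\cosh(\omega w_{t,i})\le K^{|I|}.$$

*Proof.* Let $V_{t,i}=\cosh(\omega w_{t,i})$. Since $|\xi_{t,i}|\le2$, the addition formula gives

$$\mathbb E[V_{t+1,i}\mid\text{past}]\le V_{t,i}\big(1+4\omega^2+\omega\, b_i(w_t)\tanh(\omega w_{t,i})\big).$$

Always $b_i(w)\,\mathrm{sign}(w_i)\le-\psi(\lambda|w_i|-\omega)\le\omega$, so the bracket is at most $1+5\omega^2$. If $|w_{t,i}|\ge10\omega/\lambda$, it is at most $1-\omega^2$, because $\psi(9\omega)\ge6\omega$ and $\tanh10\ge5/6$. As $6\cosh(10\omega^2/\lambda)\le K$, in all cases

$$\mathbb E[V_{t+1,i}\mid\text{past}]\le(1-\omega^2)V_{t,i}+\omega^2K.$$

Multiply over $i\in I$ using conditional independence, expand the product, and induct on $t$ for all $I$ simultaneously. □

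Put $B=13\nu/\lambda$. Lemma 1 with $\omega=\nu$ yields

$$P(|w_{t,i}|>B)\le2e^{-\nu^2/\lambda}\le2e^{-\ell}. \tag{4}$$

On $[-3B,3B]^d$, all coordinates of both gradients, and hence of $b$ and $b'$, are at most $40\kappa\nu\le1/(4\kappa)$ in absolute value. For $w,\tilde w$ in this box, (1) gives $b(w)-b(\tilde w)=-D(\nabla f(w)-\nabla f(\tilde w))$ with $D$ diagonal and $\|D-I\|\le1/(16\kappa^2)$. Therefore, with $v=w-\tilde w$,

$$\langle v,b(w)-b'(\tilde w)\rangle\le-\tfrac\lambda2\|v\|^2+\mu\|v\|,\qquad\|b(w)-b'(\tilde w)\|\le\kappa\lambda\|v\|+\mu. \tag{5}$$

**Lemma 2.** *Let $\tilde w$ evolve as in Algorithm 1, except that its conditionally independent signs have a predictable mean vector $\tilde b_t$. Suppose that at each $t$, either $\tilde b_t=b'(\tilde w_t)$ or both vectors have sup norm at most $b_0<1$. If almost surely*

$$\sum_{t<T}\|\tilde b_t-b'(\tilde w_t)\|^2\le(1-b_0^2)^2\rho,$$

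*then $P(\tilde w_T\in O)\le e^{\epsilon(\rho)}P(w'_T\in O)+\delta/2$ for all $O$.*

*Proof.* Let

$$\Lambda=\sum_{t,i}\log\frac{1+\tilde Z_{t,i}\tilde b_{t,i}}{1+\tilde Z_{t,i}b'_i(\tilde w_t)}.$$

Under the probability measure $e^{-\Lambda}dP$, the process $\tilde w$ has the law of $w'$.

Consider one summand and drop its indices. Its conditional mean is a Bernoulli divergence, which is at most $(\tilde b-b')^2/(2(1-b_0^2))$ by Taylor's theorem. Its centered part is $(\tilde Z-\tilde b)(\operatorname{artanh}\tilde b-\operatorname{artanh}b')$. By Hoeffding's lemma this is sub-Gaussian with variance proxy $(\tilde b-b')^2/(1-b_0^2)^2$.

The exponential supermartingale now gives $\mathbb Ee^{c\Lambda}\le e^{(c+c^2)\rho/2}$ for $c\ge0$. Hence $P(\Lambda>\epsilon(\rho))\le\delta/2$, and the claim follows. □

We couple processes by generating each $\xi_{t,i}$ from a shared uniform variable $y\in(0,1)$ through its quantile function. With random magnitudes and sign mean $b$, this function is $-2+4y/(1-b)$ for $y\le(1-b)/2$ and $2-4(1-y)/(1+b)$ otherwise. It is nondecreasing and $4$-Lipschitz in $b\in[-\frac12,\frac12]$.

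Let $J$ be the difference of two coupled increments whose sign means lie in $[-\frac12,\frac12]^d$, and let $\bar J$ be the difference of these means. The coordinates of $J$ are conditionally independent, $\mathbb EJ=\bar J$, and

$$\begin{aligned}&\text{plain:}&&J_i\in\{0,\,2\,\mathrm{sign}\bar J_i\};\\&\text{random magnitudes:}&&J_i=W_i\bar J_i,\quad0\le W_i\le4,\quad\mathbb EW_i=1.\end{aligned} \tag{6}$$

**Lemma 3.** *Let $A_1=1024\kappa$. Put $r=A_1(\mu/\lambda+\sqrt d+\ell)$ in the plain version and $r=A_1\mu/\lambda$ with random magnitudes. With probability at least $1-5dTe^{-\ell}$, the coupled runs stay in $[-B,B]^d$ and satisfy $\|w_t-w'_t\|\le r$ for all $t\le T$.*

*Proof.* Let $\tau$ be the first time one of these conditions fails. Put $v_t=w_t-w_t'$ and $X_t=\|v_t\|^2/r^2$. For $t<\tau$ we have $\|\bar J\|\le2\kappa\lambda r$ by (5), and

$$X_{t+1}-X_t=\sum_i\Xi_i,\qquad\Xi_i=(2v_{t,i}J_i+J_i^2)/r^2.$$

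We claim that, conditionally on the past,

$$\sum_i\mathbb E\Xi_i\le\lambda\big(\tfrac18-X_t\big),\qquad|\Xi_i|\le\frac1{16\ell},\qquad\sum_i\mathbb E\Xi_i^2\le\frac{\lambda}{16\ell}. \tag{7}$$

In both versions, (5) gives $2\langle v_t,\bar J\rangle/r^2\le-\lambda X_t+2\lambda/A_1$.

In the plain version, $\mathbb E\|J\|^2=2\|\bar J\|_1\le4\kappa\lambda r\sqrt d\le4\kappa\lambda r^2/A_1$. Also $|\Xi_i|\le8/r$, and

$$\sum_i\mathbb E\Xi_i^2\le\frac{16}{r^4}\sum_i|\bar J_i|(v_{t,i}^2+1)\le\frac{16\|\bar J\|(r^2+\sqrt d)}{r^4}\le\frac{64\kappa\lambda}{r}.$$

Since $r\ge A_1\ell$, (7) holds.

With random magnitudes, $\|J\|\le8\kappa\lambda r$. So $\|J\|^2/r^2\le64\kappa^2\lambda^2$ and $\sum_i|\Xi_i|\le32\kappa\lambda$. Since $\lambda\ell\le a^2$, (7) holds again.

Using $e^y\le1+y+y^2$ for $|y|\le1$, and then convexity, (7) gives for $t<\tau$

$$\mathbb E[e^{2\ell X_{t+1}}\mid\text{past}]\le e^{2\ell((1-\lambda)X_t+\lambda/4)}\le(1-\lambda)e^{2\ell X_t}+\lambda e^{\ell/2}.$$

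By induction $\mathbb E[e^{2\ell X_t};\tau\ge t]\le e^{\ell/2}$, so $P(\tau=t,X_t>1)\le e^{-\ell}$. Sum over $t$ and add (4) for both runs. □

*Proof of Theorem 1.* For the composition bound, let $\tilde w$ equal $w$ until it leaves $[-B,B]^d$, and use the mean $b'(\tilde w_t)$ from then on. By (4), $P(\tilde w_T\ne w_T)\le\delta/2$. Lemma 2 applies with $b_0=40\kappa\nu$ and $\rho=(1+\gamma)\mu^2T$ when $a$ is small. This argument covers both versions.

For the second bound, let $n=\lceil\ell/\lambda\rceil$. If $T\le n$, composition suffices. Otherwise let $\tilde w=w'$ up to time $t_0=T-n$. If $\tau>t_0$, then for $t\ge t_0$ we steer with

$$\tilde b_t=b(w_t)+\lambda v_t,\qquad v_t=w_t-\tilde w_t,$$

keeping the quantile coupling with $w$. If $\tau\le t_0$, or as soon as $w_t$ leaves $[-B,B]^d$, we use $\tilde b_t=b'(\tilde w_t)$ permanently.

Every $v_{t,i}$ is an even integer. By (6), a steering step either leaves it unchanged or moves it two units toward zero, and

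$$\mathbb E[\,|v_{t+1,i}|\mid\text{past}]=(1-\lambda)|v_{t,i}|.$$

Inductively, during steering we have $\|v_t\|\le r$, $\|v_t\|_\infty\le2B$, $\tilde w_t\in[-3B,3B]^d$ and $\|\tilde b_t\|_\infty\le\frac14+26\nu\le\frac12$. By (5), $\|\tilde b_t-b'(\tilde w_t)\|\le3\kappa\lambda r$. So Lemma 2 applies with $b_0=\frac12$ and

$$\rho=16\kappa^2\lambda^2r^2n\le A\ell(\mu^2/\lambda+\lambda d+\lambda\ell^2).$$

Finally, $\|v_{t_0}\|_1\le2dT$. By Markov's inequality, the probability that steering lasts to the end and $v_T\neq0$ is at most $dT(1-\lambda)^n\le dTe^{-\ell}$. With Lemma 3 this gives $P(w_T\ne\tilde w_T)\le6dTe^{-\ell}\le\delta/2$. □

### A.2. Proof of Theorem 2

The following lemma says that a small, slowly varying vector field on the lattice is always the gradient of a smooth function. The envelope construction follows Azagra et al. (2018). We use the Huber function in order to control $\|\nabla h\|_\infty$ as well.

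**Lemma 4.** *Let $\emptyset\ne\mathcal G\subseteq\mathbb Z^d$, $q>0$ and $p:\mathcal G\to\mathbb R^d$ satisfy*

$$\|p(z)\|_\infty\le\frac q{16},\qquad\|p(z)-p(z')\|^2\le\frac{q^2}{16}\|z-z'\|_1.$$

*Then there is $h:\mathbb R^d\to\mathbb R$ with $q$-Lipschitz gradient such that $\|\nabla h\|_\infty\le2q$ everywhere and $\nabla h=p$ on $\mathcal G$.*

*Proof.* Let $H(y)=q\sum_i\mathrm{hub}(y_i)$, where $\mathrm{hub}(t)=t^2/2$ for $|t|\le1$ and $|t|-\frac12$ otherwise. Define

$$h^+(w)=\inf_{z\in\mathcal G}\big[\langle p(z),w-z\rangle+H(w-z)\big],\qquad h^-(w)=\sup_{z\in\mathcal G}\big[\langle p(z),w-z\rangle-H(w-z)\big].$$

We first show $h^-\le h^+$. Since $jt\le\mathrm{hub}(t)+j^2/2$ for $|j|\le1$,

$$\begin{aligned}\langle p(z'),w-z'\rangle-\langle p(z),w-z\rangle&=\langle p(z')-p(z),w-z\rangle+\langle p(z'),z-z'\rangle\\&\le\tfrac12H(w-z)+\tfrac1q\|p(z')-p(z)\|^2+\tfrac q{16}\|z-z'\|_1\\&\le\tfrac12H(w-z)+\tfrac q8\|z-z'\|_1.\end{aligned}$$

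For integers $j$ we have $\mathrm{hub}(j/2)\ge|j|/8$. This is the only place where the lattice is used. It gives

$$\tfrac q8\|z-z'\|_1\le H\big(\tfrac{z-z'}2\big)\le\tfrac12H(w-z)+\tfrac12H(w-z'),$$

which proves $h^-\le h^+$. In particular, both functions are finite.

Call $g$ admissible if $g\le h^+$ and $g+\frac q2\|\cdot\|^2$ is convex. The function $h^-$ is admissible. Let $h$ be the supremum of all admissible functions. It is admissible, and $h^-\le h\le h^+$.

Each function in the infimum defining $h^+$ satisfies

$$g(w+y)+g(w-y)-2g(w)\le q\|y\|^2,\qquad g(w+y)-g(w)\le2q\|y\|_1, \tag{8}$$

and hence so does $h^+$. It follows that, for fixed $y$, both $\frac12[h(\cdot+y)+h(\cdot-y)-q\|y\|^2]$ and $h(\cdot+y)-2q\|y\|_1$ are admissible. They are therefore at most $h$, so $h$ satisfies (8).

Thus $h+\frac q2\|\cdot\|^2$ is convex and $h-\frac q2\|\cdot\|^2$ is concave, which means that $\nabla h$ exists and is $q$-Lipschitz. The second part of (8) bounds $\|\nabla h\|_\infty$. Finally, for $z\in\mathcal G$ the bounds $h^-\le h\le h^+$ give $|h(w)-\langle p(z),w-z\rangle|\le\frac q2\|w-z\|^2$, so $\nabla h(z)=p(z)$. □

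*Proof of Theorem 2.*

**Step 1: The loss.** Set

$$\kappa_0=\min\{1,\tfrac{\kappa-1}2\},\quad q=\kappa_0\lambda,\quad\bar\lambda=\lambda+q,\quad\zeta=10^{-4}\kappa_0^2,\quad R=\zeta\sqrt d,\quad\chi=4\lambda^{2/3}.$$

For small $a$ and large $A$ we have $\chi\le\gamma/4$ and $\mu\le\lambda R/4$. Let

$$u(w)=\frac{\langle\mathbf 1,w\rangle}{\sqrt d},\qquad N(w)=\frac1d\sum_i\min\{|\bar\lambda w_i|^3,|\bar\lambda w_i|\},$$

$$\mathcal G=\{z\in\mathbb Z^d:\ |u(z)|\le8R,\ N(z)\le\zeta\lambda\}.$$

The drift that we want for $u$ is

$$\beta(u)=\lambda\min\{(|u|-R)_+,\ 5R-u\}.$$

This function is $\lambda$-Lipschitz, vanishes on $[-R,R]$, and is nonnegative for $u\le5R$. On $[-8R,8R]$ it satisfies $|\beta|\le7\lambda R$.

For $z\in\mathcal G$, let $\Psi_z(\theta)=\frac1d\sum_i\psi(\theta-\bar\lambda z_i)$. For $|\theta|\le\lambda$, Jensen's inequality gives

$$\frac1d\sum_i\min\{1,(\theta-\bar\lambda z_i)^2\}\le2\lambda^2+2N(z)^{2/3}\le\chi. \tag{9}$$

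So $1-\chi\le\Psi_z'\le1$ on $[-\lambda,\lambda]$, by (1). Since $|\psi(y)-y|\le\min\{|y|^3,|y|\}$, we also have

$$|\Psi_z(0)|\le\bar\lambda|u(z)|/\sqrt d+N(z)\le17\zeta\lambda.$$

Hence the equation

$$\sqrt d\,\Psi_z(\theta(z))=\beta(u(z)) \tag{10}$$

has a unique solution, and $|\theta(z)|\le48\zeta\lambda$.

Replacing $z$ by $z'$ changes $\Psi_z$ by at most $2\lambda\|z-z'\|_1/d$, and changes $\beta(u(z))/\sqrt d$ by at most $\lambda\|z-z'\|_1/d$. Thus $|\theta(z)-\theta(z')|\le6\lambda\|z-z'\|_1/d$. Multiplying this by the bound $|\theta(z)-\theta(z')|\le96\zeta\lambda$ yields

$$d\,|\theta(z)-\theta(z')|^2\le576\,\zeta\lambda^2\|z-z'\|_1\le\frac{q^2}{16}\|z-z'\|_1.$$

As $48\zeta\lambda\le q/16$, Lemma 4 applies to $p(z)=-\theta(z)\mathbf 1$. With the resulting $h$, define

$$f_x(w)=\tfrac{\bar\lambda}2\|w\|^2+h(w)-x\,u(w).$$

This function is $\lambda$-strongly convex and $(\lambda+2q)$-smooth, and $\lambda+2q\le\kappa\lambda$. Moreover $\|\nabla f_x-\nabla f_{x'}\|=|x-x'|$, and

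$$\|\nabla f_x(w)-\bar\lambda w\|_\infty\le3\lambda\le\sqrt\lambda\le\nu.$$

So Assumptions 1–3 hold.

**Step 2: A good event.** Fix $|x|\le\mu$ and let $u_t=u(w_t)$. Write $u_{t+1}-u_t=D_t+M_{t+1}-M_t$, where $D_t$ is the conditional mean and $M_0=0$. The martingale $M$ has conditionally sub-Gaussian increments with variance proxy $1$. When $w_t\in\mathcal G$, (10) gives

$$D_t=\sqrt d\,\Psi_{w_t}\big(\theta(w_t)+x/\sqrt d\big)=\beta(u_t)+(1-\chi_t)x,\qquad0\le\chi_t\le\chi. \tag{11}$$

Let $\mathcal E$ be the event that, for all $0\le t'<t\le T$,

$$N(w_t)\le\zeta\lambda\qquad\text{and}\qquad|M_t-M_{t'}|\le\tfrac R4\big(1+\lambda(t-t')\big).$$

Since $(1+\lambda n)^2\ge4\lambda n$, each condition of the second kind fails with probability at most $2e^{-\lambda R^2/8}$.

For the first kind, put $j=\sqrt\lambda|w_i|$ and $y=\bar\lambda|w_i|\le2\sqrt\lambda j$. For an absolute constant $C_0$,

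$$e^{\min\{y^3,y\}}\le1+y^3e^y\le1+C_0\lambda^{3/2}\cosh j.$$

Expand the product over $i$ and use Lemma 1 with $\omega=\sqrt\lambda$. For small $a$, this gives

$$\mathbb Ee^{dN(w_t)}\le(1+C_0e^{12}\lambda^{3/2})^d\le e^{\zeta\lambda d/2}.$$

By Markov's inequality and a union bound,

$$P(\mathcal E^c)\le\pi_0:=3T^2e^{-\zeta^2\lambda d/8}. \tag{12}$$

Since $\lambda d\ge A\ell$, we can make $\pi_0$ arbitrarily small by increasing $A$.

**Step 3: The motion on $\mathcal E$.** While $w_t\in\mathcal G$, we have $|D_t|\le8\lambda R$ and therefore $|u_{t+1}-u_t|\le R/2$. By (11), $D_t\ge\lambda R/2$ on $[-4R,-2R]$ and on $[2R,4R]$, whereas $D_t\le-\lambda R/2$ on $[6R,8R]$.

Up to and including the first exit from $\mathcal G$, none of these three intervals can be crossed against its drift. Indeed, such a crossing contains times $t'<t$ such that $u$ lies in the interval throughout $[t',t)$ and $u_t-u_{t'}$ opposes the drift with magnitude at least $3R/2$. This forces $|M_t-M_{t'}|\ge3R/2+\lambda R(t-t')/2$, contrary to $\mathcal E$.

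Consequently, on $\mathcal E$ the run never leaves $\mathcal G$, and if $u_t$ ever reaches $4R$ then $u_T\ge2R$. If it never does, every $\beta(u_t)$ is nonnegative. So for $x\ge0$, on $\mathcal E$,

$$u_T\ge\min\{2R,\ (1-\chi)xT+M_T\}. \tag{13}$$

**Step 4: Part (a).** It suffices to prove the inequality with error $o(1)$, uniformly in $\alpha\in[\gamma,1]$, along every sequence of instances with $a\to0$ and $A\to\infty$. Along such a sequence $d\to\infty$, while $\chi$, $\pi_0$ and $T/R^2$ tend to zero.

The variable $M_T/\sqrt T$ is a sum of $dT$ martingale differences, each bounded by $2/\sqrt{dT}$. By (9) and $\psi(y)^2\le\min\{1,y^2\}$, their total conditional variance lies in $[1-\chi,1]$ on $\mathcal E$. A martingale array with uniformly vanishing increments, whose conditional variance tends to one in probability, converges in law to $\mathcal N(0,1)$ (Hall & Heyde, 1980, Section 3.2). This applies under both $x=0$ and $x=\mu$.

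Reject $x=0$ when $u_T>c\sqrt T$. Under $x=0$, (11) shows that $u_T=M_T$ on $\mathcal E\cap\{\max_t|M_t|\le R\}$. By Kolmogorov's inequality, this event has probability at least $1-\pi_0-T/R^2$. The type I error is thus $1-\Phi(c)+o(1)$.

For $c$ bounded above, eventually $c\sqrt T<2R$. Then (13) bounds the type II error by

$$\Phi\big(c-(1-\chi)\mu\sqrt T\big)+o(1)=\Phi(c-\mu\sqrt T)+o(1),$$

uniformly in such $c$ and in $\mu\sqrt T$. Every tradeoff function is convex with values in $[0,1]$ and nonincreasing, hence $(2/\gamma)$-Lipschitz on $[\gamma/2,1]$. So the $o(1)$ error in the level costs only $o(1)$, which proves (a).

**Step 5: Part (b).** Consider the neighbors $x_-=-\gamma\mu/4$ and $x_+=(1-\gamma/4)\mu$. Let $u_*=8\ell/(\gamma\mu)$, which is at most $R$ because $d\ge A\ell^2/\mu^2$. Let $O=\{w:u(w)\le u_*\}$.

Under $x_-$, suppose that $\mathcal E$ holds and $u$ first exceeds $u_*$ at time $t$. Let $t'<t$ be the last earlier time with $u_{t'}\le0$. On $[t',t)$ we have $u\in[-R/2,R]$, where the drift is at most $-\gamma\mu/8$. Hence

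$$M_t-M_{t'}\ge u_*+\gamma\mu(t-t')/8.$$

For a fixed pair $(t',t)$, this has probability at most $e^{-\gamma\mu u_*/4}=e^{-2\ell}$. Therefore

$$P_{x_-}(O)\ge1-\pi_0-T^2e^{-2\ell}\ge3/4.$$

Under $x_+$, put $\mu_1=(1-\gamma/2)\mu\le(1-\chi)x_+$. By (13) and a Chernoff bound with parameter $\mu_1$,

$$P_{x_+}(O)\le\pi_0+P(M_T\le u_*-\mu_1T)\le\pi_0+\exp\Big(\frac{8\ell}\gamma-(1-\gamma)\frac{\mu^2T}2\Big).$$

Since $\delta\le1/4$, $(\epsilon,\delta)$-DP requires $e^\epsilon P_{x_+}(O)\ge1/2$. Taking logarithms and using (12) proves (b). □

### A.3. Proof of Theorem 3

*Proof.* The composition bound was proved in Appendix A.1. Let $r=A_1\mu/\lambda$ and $n=\lceil48A_1/\lambda\rceil$. If $T\le n+1$, composition suffices.

Otherwise define $\tilde w$ as in the proof of Theorem 1, with $t_0=T-n-1$ and the same rule for abandoning the steering. For $t_0\le t<T-1$, steer with

$$\tilde b_t=b(w_t)+k_tv_t,\qquad k_t=\frac{\mu}{4\max\{\mu,\|v_t\|\}}.$$

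In the last round use $\tilde b_{T-1}=b(w_{T-1})$.

We have $k_t\le1/4$ and $\|k_tv_t\|\le\mu/4\le1/4$, so $\|\tilde b_t\|_\infty\le1/2$. By (6), $v_{t+1,i}=(1-k_tW_i)v_{t,i}$ with $0\le k_tW_i\le1$. No coordinate of the gap grows, so $\|v_t\|\le r$ and $\tilde w_t\in[-3B,3B]^d$. Then (5) gives $\|\tilde b_t-b'(\tilde w_t)\|\le3\kappa A_1\mu$, and Lemma 2 applies with

$$\rho=16\kappa^2A_1^2\mu^2(n+1)\le A\mu^2/\lambda.$$

It remains to show that the laws of $w_T$ and $\tilde w_T$ are within $\delta/2$ in total variation. Let $\bar W_t=\sum_iW_iv_{t,i}^2/\|v_t\|^2$, and set $\bar W_t=1$ if $v_t=0$ or steering has stopped. This variable lies in $[0,4]$ and has conditional mean $1$. Since $(1-k_tW_i)^2\le1-k_tW_i$, during steering

$$\|v_{t+1}\|\le(1-k_t\bar W_t/2)\|v_t\|.$$

Hence, while $v_t\neq0$, the potential $\|v_t\|/\mu+\log\|v_t\|$ drops by at least $\bar W_t/8$ per round. The first term supplies the drop when $\|v_t\|\ge\mu$, and the second term otherwise.

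By the Azuma–Hoeffding inequality, the $n$ variables $\bar W_t$ sum to at least $n/2$, except with probability $e^{-n/32}\le e^{-\ell}$. If they do and steering has not stopped, then

$$\log\|v_{T-1}\|\le\frac r\mu+\log r-\frac n{16}\le-\frac{A_1}\lambda\le-\ell.$$

Given the past, the laws of $w_T$ and $\tilde w_T$ are then translates by $v_{T-1}$ of one product distribution. Each factor has a piecewise constant density whose jumps have total size at most $1$. The two laws are therefore within $\|v_{T-1}\|_1\le de^{-\ell}$ in total variation. Adding the failure probabilities above and in Lemma 3 gives at most $7dTe^{-\ell}\le\delta/2$. □

### A.4. Proof of Theorem 4

*Proof.* Let $E_t$ be the event that $w_0,\dots,w_t\in[-B,B]^d$, and take $E=E_T$. By (4), $P(E)\ge1-\delta$. In this box, (1) and strong convexity give

$$\langle\nabla f,\psi(\nabla f)\rangle\ge\tfrac12\|\nabla f\|^2\ge\lambda(f-\min f).$$

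By smoothness, $\Gamma_t=\mathbb E[(f(w_t)-\min f)\mathbb 1_{E_t}]$ satisfies

$$\Gamma_{t+1}\le(1-\lambda)\Gamma_t+\tfrac12\kappa\lambda d\,\mathbb E[U^2].$$

Iterate, and multiply by $\eta s$ to return to the original units. □
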